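\documentclass[10pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{clip}

\title[Best approximation by de Rham neural classes]{Best approximation by de Rham neural classes: graph-norm estimates from $L^2$ errors and sharp rates for unknown interfaces}
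\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a best-approximation estimate for Zhang's de Rham neural classes with ordinary ReLU networks, in which $L^2$ errors of the field and of its exterior derivative replace the $H^1$ errors of the potentials. The two $L^2$ approximants may be unrelated discontinuous piecewise polynomials on $N$ curved, degenerate or overlapping cells. Networks of size $N$, up to a logarithmic factor, then reach the same accuracy in the graph norm, in every dimension $n$, for every form degree and on every bounded Lipschitz domain. For fields that are piecewise $C^s$, together with their exterior derivatives, across unknown $C^\beta$ interfaces with arbitrary crossings and tangencies, we obtain the convergence order $\min\{s/n,\beta/(2n-2)\}$ in the network size. For polylogarithmic depth this order is sharp if $\beta\ge s+1$, and in $H(\dv)$ if $\beta\ge s$. If the one-sided fields are smooth and the jump does not vanish, membership in $H(\dv)$ raises the order to $\beta/(2n-4)$, which in three dimensions is twice the optimal order for scalar discontinuities. The estimates carry over to first-order system least squares.
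\end{abstract}

\maketitle

\section{Introduction}

Fluxes and electromagnetic fields in composite media are smooth only piecewise. They belong to $H(\dv)$ or $H(\curl)$, and a first-order system least-squares (FOSLS) functional measures their error in the norms of these spaces. One reason to minimize such a functional over neural networks is that the interfaces need not be known beforehand. We ask how large the networks must then be for a given accuracy in the graph norm.

\subsection{Graph spaces and neural classes}\label{sec:classes}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded Lipschitz domain with $0\in\Omega$, and let $\|\cdot\|_0$ and $\|\cdot\|_1$ be the norms of $L^2(\Omega)$ and $H^1(\Omega)$. For $0\le k\le n$ the space $H\Lambda^k(\Omega)$ of $k$-forms has the norm $\|\omega\|_{H\Lambda}^2=\|\omega\|_0^2+\|\dd\omega\|_0^2$. The degrees $0$, $1$ and $n-1$ give $H^1$, $H(\curl)$ and $H(\dv)$. On $(n-2)$-forms $\dd$ is the row-wise divergence $\Div$ of skew matrices. Forms of degree $-1$ or $n+1$ are zero.

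Zhang \cite{Z} represents a flux as $\tau=\Div A+\cR_nq+\mathbf h$ or as $\tau=\Div A+z$, and takes networks for $A$, $q$ and $z$. Here $\mathbf h$ lies in a finite-dimensional space, and
\begin{equation}\label{R}
 \cR_nq(x)=(x-x_0)\int_0^1t^{n-1}q(x_0+t(x-x_0))\,dt
\end{equation}
is a right inverse of the divergence. The main estimate for these classes \cite[Theorem~2.10]{Z} is
\begin{equation}\label{Z}
 \inf_{\tau_m}\|\tau-\tau_m\|_{H(\dv)}\le\sqrt{n-1}\,\inf_{A_m}|A-A_m|_1+C\inf_{q_m}\|q-q_m\|_0,
\end{equation}
with $\|z-z_m\|_1$ in the last term for the second representation \cite[Theorem~3.2]{Z}.

A network will be a directed acyclic graph with ReLU hidden units and an affine output, as in \cite{BHLM}. Its size is the number of weights and biases, and its depth is the length of its longest path. Let $\cN_{W,L}$ be the set of functions realized with size at most $W$ and depth at most $L$, and $\cN_{W,L}\Lambda^k$ the set of $k$-forms with such coefficients. We consider
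\begin{align*}
 \Sigma^{\rm reg}_{W,L}&:=\{\dd A+z:\ A\in\cN_{W,L}\Lambda^{k-1},\ z\in\cN_{W,L}\Lambda^k\},\\
 \Sigma^{\rm dR}_{W,L}&:=\{\dd A+\cR_nq:\ A\in\cN_{W,L}\Lambda^{n-2},\ q\in\cN_{W,L}\}\qquad(k=n-1),
\end{align*}
and the componentwise class $\Sigma^{\rm cw}_{W,L}:=\cN_{W,L}\Lambda^k$. In \eqref{R} we evaluate the network $q$ along the whole segment, a variant described in \cite[Section~6.3]{Z}. It needs no term $\mathbf h$, and it coincides with the class in \eqref{Z} if $\Omega$ is star-shaped with respect to $x_0$. None of the classes contains interface information. We write $E_{W,L}(\omega)$ for the distance in $H\Lambda^k(\Omega)$ from $\omega$ to the class. Unless a superscript names one class, statements about $E_{W,L}$ hold for all three.

\subsection{From potentials to fields}

The potential in \eqref{Z} depends nonlocally on $\tau$, and it is not in $H^{3/2}$ if $\tau$ has a jump. In \cite[Section~4]{Z} its regularity is recovered for one known interface, under a hypothesis on the jump. No rate is given for an unknown interface.

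Our main result, Theorem~\ref{thm:main}, removes the potential from the estimate. Let $\sigma_{N,B}(f)$ be the $L^2$ error of best approximation of $f$ by a sum of $N$ pieces of magnitude at most $B$. A piece may be, for instance, a polynomial restricted to a semialgebraic set, both of bounded complexity. Then
\begin{equation}\label{intro-main}
 E_{W,L}(\omega)\le C_\Omega\bigl(\sigma_{N,B}(\omega)+\sigma_{N,B}(\dd\omega)\bigr)+B^{-1},
 \qquad W\simeq N\log^{2n+1}(NB),\quad L\simeq\log^2(NB).
\end{equation}
The two approximants on the right are chosen independently and need satisfy no continuity condition.

Suppose that $\omega$ and $\dd\omega$ are piecewise $C^s$ across finitely many $C^\beta$ interfaces. Then \eqref{intro-main} gives the order
\[
 \alpha=\min\Bigl\{\frac sn,\ \frac{\beta}{2(n-1)}\Bigr\}
\]
in $W$, up to logarithms. We prove a matching lower bound for $\beta\ge s+1$, and in $H(\dv)$ for $\beta\ge s$ (Theorem~\ref{thm:rates}). For a smooth nonvanishing jump of a $k$-form the order is instead $\beta/(2(k-1))$ (Theorem~\ref{thm:gain}), so that the form degree takes the place of the dimension.

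\subsection{Related work and outline}

Networks that emulate compatible finite element spaces on a given mesh are constructed in \cite{LODSZ} and used for FOSLS in \cite{OPS}. Shallow networks with fixed neurons give de Rham complexes \cite{HWX} and approximation rates for divergence-free fields of Sobolev regularity \cite{HLT}. For smooth scalar functions, nearly optimal rates in $W^{1,\infty}$ are proved in \cite{YYX}. Exponential rates in $H^1$ for point and edge singularities are proved in \cite{MOPS}. A finite element counterpart of \eqref{intro-main}, on shape-regular simplicial meshes, is the equivalence of local and global best approximation \cite{EGSV}.

The closest result on unknown interfaces is that of Petersen and Voigtlaender \cite{PV}, who found the optimal order $\beta/(2(n-1))$ for scalar functions in $L^2$; see also \cite{IF}. Their estimate does not control a derivative of the network. We reach this order in the graph norm, and we exceed it for smooth nonvanishing jumps.

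Our proofs use the integration theory of Cluckers and Miller \cite{CM}. Descriptions of tame sets by polylogarithmically many analytic pieces go back to Yomdin \cite{Yom}; see also \cite{BN}. ReLU approximation of classifiers in o-minimal structures is studied in \cite{KP}. Other borrowed arguments are credited where they occur.

Section~\ref{sec:tame} constructs a small network for a single tame function. Section~\ref{sec:main} gives a regular decomposition that preserves tameness and proves \eqref{intro-main}. Section~\ref{sec:rates} derives the rates and lower bounds, and Section~\ref{sec:fosls} applies them to FOSLS.

\section{Neural approximation in graph spaces I: tame dictionaries}\label{sec:tame}

\subsection{Motivation: a class closed under integration}

The potential of a polynomial on a curved cell is in general not piecewise polynomial. We therefore need a larger class, closed under integration. \emph{Subanalytic} will mean globally subanalytic, which includes semialgebraic. A function is \emph{constructible} if it is a finite sum of products $f\log g_1\cdots\log g_r$ with $f$ and $g_i>0$ subanalytic. Sums, products and subanalytic substitutions preserve this property. We use four known results.

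\begin{itemize}
\item[(T1)] If $F(\xi,y)$ is constructible and integrable in $y$ for every $\xi$, then $\int F(\xi,y)\,dy$ is constructible \cite[Theorem~1.3]{CM}.
\item[(T2)] The structure $\R_{\rm an,exp}$, in which constructible functions are definable, is o-minimal \cite{DM}. Hence the members of a definable family of sets have a uniformly bounded number of connected components. The members of a definable family of functions of one variable are piecewise monotone with a uniformly bounded number of pieces \cite[Chapter~3]{vdD}.
\item[(T3)] Given finitely many subanalytic functions of $(\xi,t)$, $t\in\R$, their domain has a finite partition into subanalytic sets whose $t$-fibers are points or open intervals, with the following property. On each set of the second kind there is a subanalytic $\vartheta(\xi)$, not in the fiber, such that each of the functions equals
\[
 a(\xi)\,|t-\vartheta(\xi)|^r\,U(\varphi(\xi,t)),\qquad \varphi_l(\xi,t)=a_l(\xi)|t-\vartheta(\xi)|^{r_l}.
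\]
Here $a,a_l$ are subanalytic, $r,r_l\in\mathbb Q$, $\varphi$ is bounded, and $U$ is analytic and nonzero near the closure of the range of $\varphi$. This is the preparation theorem of Lion--Rolin and Parusi\'nski \cite[Theorem~2.4]{CM}.
\item[(T4)] If $H(w)=\sum_i h_iw^i$ is holomorphic in $|w|<1$ and takes no value more than $p$ times, then $|H(w)|\le C_p(1-|w|)^{-2p}\max_{i\le p}|h_i|$. This is Cartwright's theorem \cite[Chapter~2]{Hay}.
\end{itemize}

\begin{defn}[dictionary]
A \emph{dictionary} is a family $\cD=\{F(\theta,\cdot):\theta\in\Theta\}$, where $\Theta$ is subanalytic, $F$ is constructible on $\Theta\times\R^n$, and $|F|\le1$. For a form $f$ with coefficients in $L^2(\Omega)$ let
\[
 \sigma_{N,B}(f):=\inf\Bigl\{\Bigl\|f-\sum_{i=1}^Ng_ic_i\Bigr\|_0:\ g_i\in\cD,\ c_i\text{ constant forms with }|c_i|\le B\Bigr\}.
\]
\end{defn}

A finite union of dictionaries is a dictionary. Put $\cl(t):=\max\{-1,\min\{t,1\}\}$. The basic example is the dictionary $\cD_p$ of the functions $\cl(P)\chi_T$, where $T$ is defined by at most $p$ polynomial inequalities, strict or not, and all polynomials, $P$ included, have degree at most $p$. Their coefficients are unrestricted.

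\subsection{Analyticity in one variable}

The terms of a bounded constructible function can be arbitrarily large and cancel. We deal with this by bounding the valency, as in \cite{RY}.

\begin{lem}[uniform analytic continuation]\label{lem:analytic}
Let $F$ be constructible on $X\times(0,1)$, with $X$ subanalytic and $|F|\le1$. There are $c,C>0$ and subanalytic functions $0=b_0\le\dots\le b_J=1$ on $X$ with the following property. If $b_{j-1}(\xi)<t<b_j(\xi)$ and $\varrho=\min\{t-b_{j-1}(\xi),b_j(\xi)-t\}$, then $F(\xi,\cdot)$ extends holomorphically to the disc with center $t$ and radius $c\varrho$, with modulus at most $C$.
\end{lem}

\begin{proof}
Apply (T3) to all subanalytic functions in an expression for $F$. Let the $b_j(\xi)$ be the ordered endpoints of the fibers over $\xi$, with repetitions if necessary. On a set with interval fibers, associate with each prepared function $f$ the function
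\[
 f_{\xi,t}(\zeta):=f(\xi,t)\,(1+\zeta)^r\,\frac{U\bigl((\varphi_l(\xi,t)(1+\zeta)^{r_l})_l\bigr)}{U(\varphi(\xi,t))}.
\]
The closure of the range of $\varphi$ is compact, and $U$ extends holomorphically near it. Hence there is $c_1\in(0,\frac12)$, independent of $(\xi,t)$, such that on the complex disc $|\zeta|\le c_1$ the factor multiplying $f(\xi,t)$ is holomorphic and within $\frac12$ of $1$. Its real and imaginary parts are subanalytic in $(\xi,t,\zeta)$. If $f>0$, the principal logarithm of $f_{\xi,t}$ is therefore holomorphic and definable in $\R_{\rm an,exp}$.

Since $\vartheta$ is not in the fiber, $\varrho\le|t-\vartheta|$. Insert the $f_{\xi,t}$ into the expression for $F$ and put $\zeta=c_1\varrho w/(t-\vartheta)$. This gives a definable family of holomorphic functions $H_{\xi,t}$ on $|w|<1$, with
\[
 H_{\xi,t}(w)=F(\xi,t+c_1\varrho w)\qquad(-1<w<1).
\]
The level sets of a nonconstant member are discrete. By (T2) they have at most $p$ points, with $p$ independent of $(\xi,t)$, so (T4) holds for the whole family.

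Let $\mu(H):=\max_{i\le p}|h_i|$. If $\mu(H_m)\to\infty$ along a sequence of members, then by (T4) and Montel's theorem a subsequence of $H_m/\mu(H_m)$ converges locally uniformly. The limit $H$ has $\mu(H)=1$, and it vanishes on $(-1,1)$ because $|F|\le1$. This is impossible. Thus $\mu$ is bounded on the family, and (T4) on $|w|\le\frac12$ proves the lemma with $c=c_1/2$.
\end{proof}

\subsection{Networks for one member of a dictionary}

Up to a fixed factor, sizes add when networks are composed or added. We use Yarotsky's product networks \cite{Y17} in the form of \cite[Proposition~3.6]{MOPS}: a product of a fixed number of factors in $[-M,M]$ is approximated within $\eps$ in $W^{1,\infty}$ by a network of size $O(1+\log(M/\eps))$, which vanishes whenever a factor does.

\begin{lem}[approximation in $L^1$]\label{lem:L1}
For every dictionary $\cD$ in $m$ variables there is $C$ with the following property. For $g\in\cD$ and every integer $\lambda\ge1$, some network $\phi$ of size $C\lambda^{2m+1}$ and depth $C\lambda^2$ satisfies $|\phi|\le1$ and $\|g-\phi\|_{L^1((0,1)^m)}\le2^{-\lambda}$.
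\end{lem}

\begin{proof}
It suffices to reach the error $C2^{-\lambda}$ for $\lambda\ge2$. We use induction on $m$; for $m=0$ the function is a constant. Write $g=F(\theta,\cdot)$, $x=(x',t)$ and $\xi=(\theta,x')$. With the $b_j$ of Lemma~\ref{lem:analytic}, put $\ell_j:=b_j-b_{j-1}$ and $F_j(\xi,y):=F(\xi,b_{j-1}+y\ell_j)$.

\emph{Interpolation.} Divide $[2^{-\lambda},1-2^{-\lambda}]$ into $O(\lambda)$ intervals $I$ with
\[
 c'\dist(I,\{0,1\})\le|I|\le\tfrac c2\dist(I,\{0,1\}).
\]
Let $a_I$ map $I$ affinely onto $[-1,1]$, and let $\pi_0,\dots,\pi_\lambda$ be the Lagrange polynomials for the nodes $u_l=-1+2l/\lambda$. Their monomial coefficients have absolute sum at most $\lambda^\lambda/(l!(\lambda-l)!)\le(2e)^\lambda$. Set
\[
 P_{jI}(\xi,u):=\sum_{l=0}^\lambda F_j(\xi,a_I^{-1}u_l)\,\pi_l(u).
\]
Lemma~\ref{lem:analytic}, Cauchy's estimates and the interpolation remainder give $|F_j(\xi,y)-P_{jI}(\xi,a_Iy)|\le C2^{-\lambda}$ for $y\in I$. With $\kappa(u):=\min\{1,2^\lambda(1-|u|)\}$ define
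\begin{equation}\label{G}
 G(x):=\sum_{j,I}\kappa(u_{jI})P_{jI}(\xi,u_{jI}),\qquad
 u_{jI}:=\cl\Bigl(a_I\Bigl(\frac{t-b_{j-1}}{\max\{\ell_j,2^{-\lambda}\}}\Bigr)\Bigr).
\end{equation}
If $t$ has distance more than $2^{-\lambda}$ from every $b_j$, at most one term is nonzero. Outside a further set of $t$ of measure $C2^{-\lambda}$, the term belonging to $t$ has $\kappa=1$. Therefore $\|g-\cl G\|_{L^1}\le C2^{-\lambda}$.

\emph{Realization.} Formula \eqref{G} has the form $G=\Psi(t,v_1(x'),\dots,v_r(x'))$ with $r\le C\lambda^2$. The $v_i$ are among the functions $b_j(\theta,\cdot)$ and $F_j(\theta,\cdot,y)$, $0<y<1$. These form one dictionary in $m-1$ variables, independent of $\lambda$. On $[-1,1]^{r+1}$ the function $\Psi$ has Lipschitz constant at most $2^{C\lambda}$.

To evaluate $\Psi$, obtain the monomial coefficients of the $P_{jI}$ by a linear map with $O(\lambda^3)$ entries, and apply Horner's scheme. For the reciprocals of numbers $\ell\in[2^{-\lambda},2]$ use the geometric series (compare \cite{Tel}),
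\[
 \frac12\prod_{i=0}^{q-1}\bigl(1+(1-\ell/2)^{2^i}\bigr)=\frac{1-(1-\ell/2)^{2^q}}{\ell},\qquad q=O(\lambda),
\]
with the powers computed by repeated squaring and clipping. Altogether there are $O(\lambda^2)$ products, at most $O(\lambda)$ of them in succession. All intermediate values are at most $2^{C\lambda}$. So is the amplification of an error, since each step in the last formula has a factor bounded by $2$ and each Horner step a factor bounded by $1$. Product networks of size $O(\lambda)$ thus give a network of size $C\lambda^3$ and depth $C\lambda^2$ that is uniformly within $2^{-\lambda}$ of $\Psi$.

By induction, approximate each $v_i$ in $L^1$ within $2^{-C'\lambda}$, with $C'$ large enough to compensate for $r$ and for the Lipschitz constant of $\Psi$. Compose the networks and apply $\cl$. The error is at most $C2^{-\lambda}$, the size is at most $C\lambda^2\lambda^{2m-1}+C\lambda^3$, and the depth is at most $C\lambda^2$.
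\end{proof}

To control derivatives we interpolate on an exponentially fine grid. Grouping the nodes into residue classes, as in \cite{Y18}, makes this inexpensive.

\begin{prop}[approximation in $W^{1,\infty}$]\label{prop:W1}
For every dictionary $\cD$ and cube $Q\subset\R^n$ there is $C$ with the following property. If $\lambda\ge1$ and $g\in\cD$ has $\|g\|_{C^2(\R^n)}\le2^\lambda$, then some network $\phi$ of size $C\lambda^{2n+1}$ and depth $C\lambda^2$ satisfies $\|g-\phi\|_{W^{1,\infty}(Q)}\le2^{-\lambda}$.
\end{prop}

\begin{proof}
After an affine change of variables, $Q=[\frac13,\frac23]^n$. Let $h=2^{-m}$ with $m=2\lceil\lambda\rceil+C$, and take $\phi_0$ from Lemma~\ref{lem:L1} with $L^1$ error at most $h^{n+2}$. Averaging over $y\in(0,h)^n$ gives a $y$ such that $|g-\phi_0|\le h^2$ at every point of $(y+h\mathbb Z^n)\cap(0,1)^n$. The piecewise multilinear interpolant $I\phi_0$ on this grid satisfies $\|g-I\phi_0\|_{W^{1,\infty}(Q)}\le C2^\lambda h$.

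By repeated folding, $\Delta(u):=\dist(u,4\mathbb Z)$ is a network of size $O(m)$ on $|u|\le2^{m+1}$. For $e\in\{0,1,2,3\}$ put
\[
 H_e(u):=\max\{0,1-\Delta(u-e)\},\qquad R_e(u):=u+1-\Delta(u-e+1).
\]
Then $H_e$ is the sum of the hat functions at the integers $\nu\equiv e\pmod4$, and $R_e=\nu$ on $[\nu-1,\nu+1]$. With $u=(x-y)/h$ we obtain on $Q$
\[
 I\phi_0(x)=\sum_{e\in\{0,1,2,3\}^n}\phi_0\bigl(y+h(R_{e_i}(u_i))_i\bigr)\prod_{i=1}^nH_{e_i}(u_i).
\]
Replace each product of $n+1$ factors by a product network of accuracy $h^2$. Where some $H_{e_i}$ vanishes there is no error. On each of the remaining boxes the first factor is constant and the others are $h^{-1}$-Lipschitz. The additional error in $W^{1,\infty}(Q)$ is therefore at most $Ch$. Only $4^n$ copies of $\phi_0$ are used.
\end{proof}

\section{Neural approximation in graph spaces II: regular decomposition and best approximation}\label{sec:main}

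\subsection{A regular decomposition that preserves dictionaries}

We glue averaged homotopy operators by a partition of unity, following Costabel and McIntosh \cite{CoM}. Our operators are convolutions, and all weights are semialgebraic.

Since $\Omega$ is Lipschitz, $\overline\Omega$ is covered by finitely many open balls $U_j$ for which there are closed balls $Y_j$ of positive radius with
\begin{equation}\label{cone}
 x+ty\in\Omega\qquad(x\in U_j\cap\Omega,\ y\in Y_j,\ 0\le t\le1).
\end{equation}
Choose semialgebraic functions $\rho_j\in C^4_c(\R^n)$ supported in $Y_j$ with integral $1$. Choose semialgebraic $\psi_j\in C_c^4(U_j)$ with $\sum_j\psi_j=1$ on $\overline\Omega$, for instance $\psi_j=\zeta_j\prod_{i<j}(1-\zeta_i)$ with piecewise polynomial radial cutoffs $\zeta_j$. For $0\le\eps\le1$, a $k$-form $u$ and a $(k+1)$-form $w$ in $L^2(\R^n)$, define
\begin{gather*}
 S_ju(x):=\int\rho_j(y)u(x+y)\,dy,\qquad
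 K_j^\eps u(x):=-\int_\eps^1\!\!\int\rho_j(y)\,y\lrcorner\,u(x+ty)\,dy\,dt,\\
 A^\eps u:=\sum_j\psi_jK_j^\eps u,\qquad
 Z^\eps(u,w):=\sum_j\bigl(\psi_jS_ju+\psi_jK_j^\eps w-\dd\psi_j\wedge K_j^\eps u\bigr).
\end{gather*}
By \eqref{cone}, the restrictions of $A^\eps u$ and $Z^\eps(u,w)$ to $\Omega$ depend only on $u|_\Omega$ and $w|_\Omega$. For this reason $\partial\Omega$ need not be tame.

\begin{lem}[regular decomposition]\label{lem:dec}
For all $u$ and $w$,
\begin{equation}\label{stab}
 \|A^0u\|_1+\|Z^0(u,w)\|_1\le C_\Omega(\|u\|_0+\|w\|_0),
\end{equation}
and $\omega=\dd A^0\omega+Z^0(\omega,\dd\omega)$ for every $\omega\in H\Lambda^k(\Omega)$. Moreover,
\begin{equation}\label{trunc}
 \|(K_j^0-K_j^\eps)u\|_{H^1(\R^n)}\le C_\Omega\,\eps^{1/4}\|u\|_{H^{1/4}(\R^n)}.
\end{equation}
\end{lem}

\begin{proof}
The Fourier transforms of $\rho_j$ and $y_i\rho_j$ are $O((1+|\xi|)^{-2})$. The multiplier of $K_j^0-K_j^\eps$ is therefore bounded by a constant times
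\[
 \int_0^\eps\frac{dt}{(1+t|\xi|)^2}=\frac{\eps}{1+\eps|\xi|}\le\frac{\min\{1,\eps(1+|\xi|)\}}{1+|\xi|}.
\]
This gives \eqref{trunc}. With $\eps=1$ it shows that $K_j^0$, like $S_j$, is bounded from $L^2(\R^n)$ to $H^1(\R^n)$. Extending $u|_\Omega$ and $w|_\Omega$ by zero gives \eqref{stab}.

For smooth $\omega$, Cartan's formula reads $\partial_t\,\omega(x+ty)=\dd_x(y\lrcorner\,\omega(x+ty))+y\lrcorner\,(\dd\omega)(x+ty)$. Integration in $t$ and against $\rho_j$ gives $\omega=S_j\omega+\dd K_j^0\omega+K_j^0\dd\omega$ on $U_j\cap\Omega$. Multiply by $\psi_j$ and sum. The identity extends to $H\Lambda^k(\Omega)$ by \eqref{stab} and the density of forms smooth on $\overline\Omega$.
\end{proof}

Fix a closed cube $Q$ that contains $\overline\Omega$ and $x_0$ in its interior. Multiplication of a dictionary by $\chi_Q$ does not change $\sigma_{N,B}$, so we assume that the members of $\cD$ vanish outside $Q$.

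\begin{lem}[potentials of one term]\label{lem:atom}
For every such $\cD$ there are a dictionary $\cD'$ and a constant $C$ with the following property. Let $u=gc$ and $w=g'c'$ with $g,g'\in\cD$ and $|c|,|c'|\le1$, and let $0<\eps\le1$. Then the coefficients of $A^\eps u$ and $Z^\eps(u,w)$ lie in $C\cD'$, their $C^3(\R^n)$ norms are at most $C\eps^{-3}$, and
\[
 \|A^0u-A^\eps u\|_1+\|Z^0(u,w)-Z^\eps(u,w)\|_1\le C\eps^{1/4}.
\]
\end{lem}

\begin{proof}
The integrands in $S_j$ and $K_j^\eps$ are bounded and have bounded support in $(t,y)$. They are jointly constructible in $x,t,y,\eps,c,c'$ and the parameters of $g,g'$. The first claim follows from (T1). After the substitution $y'=x+ty$, derivatives in $x$ fall on the weight and cost a factor $t^{-1}\le\eps^{-1}$ each. This proves the second claim.

By (T2), the variation of $g$ along a line is bounded independently of $g$ and of the line. Since $g$ vanishes outside $Q$,
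\[
 \|g(\cdot+y)-g\|_{L^2(\R^n)}^2\le2\|g(\cdot+y)-g\|_{L^1(\R^n)}\le C\min\{|y|,1\}.
\]
Integration against $|y|^{-n-1/2}$ gives $\|g\|_{H^{1/4}(\R^n)}\le C$, and likewise for $g'$. Now apply \eqref{trunc}.
\end{proof}

\subsection{Neural classes}

\begin{thm}[best approximation in the graph norm]\label{thm:main}
Let $\cD$ be a dictionary. There are $C_\Omega$, depending only on $\Omega$, and $C$, depending only on $\Omega$, $x_0$ and $\cD$, with the following property. Let $0\le k\le n$, $\omega\in H\Lambda^k(\Omega)$, $N\ge1$, $B\ge2$, $\lambda:=\lceil\log_2(NB)\rceil$, and
\[
 \delta_{N,B}(\omega):=C_\Omega\bigl(\sigma_{N,B}(\omega)+\sigma_{N,B}(\dd\omega)\bigr)+B^{-1}.
\]
If $W\ge CN\lambda^{2n+1}$ and $L\ge C\lambda^2$, then for each of the three classes
\begin{equation}\label{main}
 E_{W,L}(\omega)\le\delta_{N,B}(\omega).
\end{equation}
The representing functions $A=A^0\omega$ and $z=Z^0(\omega,\dd\omega)$ of $\omega=\dd A+z$ satisfy
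\begin{equation}\label{main-pot}
 \inf_{A_m\in\cN_{W,L}\Lambda^{k-1}}\|A-A_m\|_1+\inf_{z_m\in\cN_{W,L}\Lambda^k}\|z-z_m\|_1\le\delta_{N,B}(\omega).
\end{equation}
\end{thm}

\begin{proof}
\emph{A conforming approximant.} Let $u$ and $w$ be any sums admitted in $\sigma_{N,B}(\omega)$ and $\sigma_{N,B}(\dd\omega)$. Put
\[
 \eps:=2^{-C_1\lambda},\qquad A_*:=A^\eps u,\qquad z_*:=Z^\eps(u,w),\qquad\omega_*:=\dd A_*+z_*.
\]
Apply \eqref{stab} to $(\omega-u,\dd\omega-w)$ and Lemma~\ref{lem:atom} to each of the $N$ terms:
\[
 \|A-A_*\|_1+\|z-z_*\|_1\le C_\Omega(\|\omega-u\|_0+\|\dd\omega-w\|_0)+CNB\eps^{1/4}.
\]
Since $\dd^2=0$, the left side bounds $\|\omega-\omega_*\|_{H\Lambda}$ up to a factor depending on $n$. Recall that $2^\lambda\ge NB\ge2$. After enlarging $C_\Omega$ and fixing a large $C_1$, both errors are at most
\begin{equation}\label{half}
 C_\Omega(\|\omega-u\|_0+\|\dd\omega-w\|_0)+(2B)^{-1}.
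\end{equation}

\emph{The class $\Sigma^{\rm reg}$.} Each coefficient of $A_*$ and $z_*$ is $CB$ times a sum of $N$ members of $\cD'$ with $C^3$ norms at most $2^{C\lambda}$. Let $\eta:=2^{-C_2\lambda}$, with $C_2$ to be fixed below. Proposition~\ref{prop:W1}, applied to each member with a fixed multiple of $\lambda$, gives networks of size $CN\lambda^{2n+1}$ and depth $C\lambda^2$ such that
\[
 \|A_*-A_m\|_{W^{1,\infty}(Q)}+\|z_*-z_m\|_{W^{1,\infty}(Q)}\le\eta.
\]
In particular $\|\omega_*-\dd A_m-z_m\|_{H\Lambda}\le C\eta$.

\emph{The class $\Sigma^{\rm cw}$.} Let $\dd^t$ be $\dd$ with forward difference quotients of step $t$ in place of the partial derivatives. It multiplies the size of a network by a constant and preserves the depth. For $t=\sqrt\eta<\dist(\Omega,\partial Q)$,
\[
 \|\omega_*-(\dd^tA_m+z_m)\|_{W^{1,\infty}(\Omega)}\le C\bigl(t\|A_*\|_{C^3}+\eta/t\bigr)\le2^{C\lambda}\sqrt\eta.
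\]

\emph{The class $\Sigma^{\rm dR}$.} Here $k=n-1$. The Poincar\'e operator on $l$-forms,
\[
 \cP v(x):=\int_0^1t^{l-1}(x-x_0)\lrcorner\,v(x_0+t(x-x_0))\,dt,
\]
equals $\cR_n$ for $l=n$, and $z_*=\dd\cP z_*+\cP\dd z_*$. Hence
\[
 \omega_*=\dd(A_*+\cP z_*)+\cR_n\dd z_*.
\]
Multiply $\cP z_*$ by a semialgebraic $C^2$ cutoff equal to $1$ on $Q$. By (T1), each coefficient of the product is again $CB$ times a sum of $N$ members of a fixed dictionary, with $C^2$ norms at most $2^{C\lambda}$. So a network $A_m'$ of the same order of size and depth is within $2\eta$ of $A_*+\cP z_*$ in $W^{1,\infty}(Q)$. For small $t$ the network $q_m:=\dd^tz_m$ satisfies $\|\dd z_*-q_m\|_{L^2(Q)}\le C\eta$. The operator $\cR_n$ is bounded from $L^2(Q)$ to $H(\dv;Q)$ \cite[Lemma~2.3]{Z}. Therefore $\|\omega_*-\dd A_m'-\cR_nq_m\|_{H\Lambda}\le C\eta$.

The constants in these three error bounds do not depend on $C_2$. Fix $C_2$ so that each bound, and also $\|A_*-A_m\|_1+\|z_*-z_m\|_1$, is at most $(2B)^{-1}$. Add \eqref{half} and take the infimum over $u$ and $w$.
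\end{proof}

There is also a lower bound by $L^2$ errors. Let $e_{W,L}(f)$ be the $L^2(\Omega)$ distance from $f$ to the forms with coefficients in $\cN_{W,L}$.

\begin{prop}[lower bound]\label{prop:lower}
With $C_n$ depending only on $n$, $E_{W,L}(\omega)\ge e_{C_nW,L}(\dd\omega)$ for all three classes. For $\Sigma^{\rm reg}$ and $\Sigma^{\rm cw}$ also $E_{W,L}(\omega)\ge e_{C_nW,L}(\omega)$.
\end{prop}

\begin{proof}
The forms $\dd A_m+z_m$ and $\dd z_m$ are the $L^2$ limits of the networks $\dd^tA_m+z_m$ and $\dd^tz_m$ as $t\to0$. In $\Sigma^{\rm dR}$ the divergence is the network $q_m$.
\end{proof}

\subsection{The three classes}

Estimate \eqref{main-pot} bounds the quantities on the right side of \cite[Theorem~3.2]{Z} by errors of the field alone. Estimate \eqref{main} shows that componentwise networks satisfy the same bound in the graph norm. The benefit of the potential term is stability: its networks converge in $H^1$, whereas componentwise approximants of a jump cannot stay bounded there.

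Indeed, suppose that $\|\omega(\cdot+te)-\omega\|_{L^2(\Omega')}\ge c\sqrt t$ for small $t>0$, some unit vector $e$ and some $\Omega'\Subset\Omega$, as happens at a jump. If $\delta=\|\omega-z_m\|_0$ is small, then $c\sqrt t\le2\delta+t|z_m|_1$. The choice $\sqrt t=4\delta/c$ gives $|z_m|_1\ge c^2/(8\delta)$.

\section{Neural approximation in graph spaces III: sharp rates for unknown interfaces}\label{sec:rates}

\subsection{Piecewise H\"older fields}

In this section $C^s$ denotes the H\"older space, with $C^s=C^{s-1,1}$ for integer $s$. Fix $s>0$, $\beta\ge1$, $J\ge1$ and $R\ge1$.

\begin{defn}[piecewise smooth fields]
A \emph{horizon set} has the form $\{x_n>\gamma(x')\}$ in some orthonormal coordinates, with $\|\gamma\|_{C^\beta(\R^{n-1})}\le R$. Any $J$ horizon sets divide $\Omega$ into at most $2^J$ cells. Let $\cF^k$ be the set of $\omega\in H\Lambda^k(\Omega)$ such that, for some choice of these sets, every coefficient of $\omega$ and $\dd\omega$ agrees almost everywhere on each cell with a function of $C^s(\R^n)$ norm at most $R$.
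\end{defn}

The interfaces vary with $\omega$, and no angle condition is imposed where they meet. A closed $C^\beta$ surface is included for large $J$ and $R$, since half-spaces can be used to localize it.

The lower bounds come from counting sign patterns. The passage to $L^2$ by averaging over translations follows Siegel \cite{Sie}.

\begin{lem}[sign patterns]\label{lem:VC}
Let $x_i+U$, $1\le i\le M$, be disjoint subsets of $\Omega$ of positive measure, and let $a>0$. For $\epsilon\in\{0,1\}^M$ let $f_\epsilon\in L^2(\Omega)$ equal $a\epsilon_i$ on $x_i+U$. If $W\ge2$ and $M\ge CWL\log W$, with $C=C(n)$, then
\[
 \max_\epsilon e_{W,L}(f_\epsilon)\ge\tfrac18a(M|U|)^{1/2}.
\]
\end{lem}

\begin{proof}
Otherwise choose networks $\phi_\epsilon$ with smaller errors. For $y\in U$ form the pattern $(\mathbf 1[\phi_\epsilon(x_i+y)>a/2])_i$. A disagreement with $\epsilon_i$ means a pointwise error of at least $a/2$. Thus the mean number of disagreements over $y$ and $\epsilon$ is less than $M/16$. For some $y$, at least half of all $\epsilon$ have at most $M/8$ disagreements. By Hoeffding's inequality, a Hamming ball of radius $M/8$ has at most $2^Me^{-M/4}$ elements. So $\cN_{W,L}$ produces at least $\frac12e^{M/4}$ patterns on the points $x_i+y$.

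There are at most $\exp(CW\log W)$ network graphs. Each has VC dimension at most $V=C'WL\log W$ \cite{BHLM}. For $C'$ large and $M\ge V$, Sauer's lemma bounds the total number of patterns by $e^V(eM/V)^V$. This is less than $\frac12e^{M/4}$ once $M/V$ exceeds a constant.
\end{proof}

\begin{thm}[rates for unknown interfaces]\label{thm:rates}
Let $\alpha=\min\{s/n,\ \beta/(2(n-1))\}$ and $0\le k\le n-1$. There are $c,C>0$, independent of $W$ and $L$, with the following properties.
\begin{enumerate}
\item[(a)] For $W\ge C$ and $L\ge C\log^2W$,
\[
 \sup_{\omega\in\cF^k}E_{W,L}(\omega)\le C\bigl(W/\log^{2n+1}W\bigr)^{-\alpha}.
\]
\item[(b)] Let $\beta\ge s+1$, or let $k=n-1$ and $\beta\ge s$. Then for all $W\ge2$ and $L\ge1$,
\[
 \sup_{\omega\in\cF^k}E_{W,L}(\omega)\ge c\,(WL\log W)^{-\alpha}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) We approximate each coefficient $f$ of $\omega$ or $\dd\omega$ by the piecewise polynomials of \cite{CWBB}. Take dyadic numbers $h_1\ge h_2$ with $h_1\simeq N^{-1/n}$ and $h_2\simeq N^{-1/(n-1)}$. Cover $\Omega$ by cubes of side $h_1$. Subdivide every cube that meets one of the $J$ graphs, and repeat until the side is $h_2$. A Lipschitz graph meets $O(h^{1-n})$ of the cubes of side $h$, so the final partition has $O(N)$ cubes.

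On each cube, replace the smooth pieces of $f$ by Taylor polynomials, with error $O(h_1^s)$. Also replace each graph that meets the cube by the graph of a Taylor polynomial. This changes the cells on a set of measure $O(h_2^{n-1+\beta})$ per cube, hence $O(h_2^\beta)$ in total. The result is a sum of $O(N)$ members of a fixed $\cD_p$ with bounded coefficients. Its $L^2$ error is at most $C(h_1^s+h_2^{\beta/2})\le CN^{-\alpha}$. Apply Theorem~\ref{thm:main} with $B\simeq N^\alpha$ and $N\simeq W/\log^{2n+1}W$.

(b) For a Lipschitz function $F$, the form $\omega=F\,dx_1\wedge\dots\wedge dx_k$ lies in $H\Lambda^k(\Omega)$. The nonzero coefficients of $\dd\omega$ are $\pm\partial_lF$, $k<l\le n$. Proposition~\ref{prop:lower} gives $E_{W,L}(\omega)\ge e_{C_nW,L}(\partial_nF)$. Let $\varphi\ge0$ denote a smooth function supported in $(-\frac12,\frac12)^m$ and equal to $1$ on $(-\frac14,\frac14)^m$, with $m$ given by the context.

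First let the $x_i$ form a grid of spacing $h$ in a fixed small cube about $0$, so that $M\simeq h^{-n}$. Put
\[
 F_\epsilon(x):=ch^s\sum_i\epsilon_i\,(x-x_i)_n\,\varphi((x-x_i)/h).
\]
For small $c$ the corresponding forms lie in $\cF^k$, and $\partial_nF_\epsilon=ch^s\epsilon_i$ on $x_i+(-\frac h4,\frac h4)^n$. Lemma~\ref{lem:VC} with $M\simeq WL\log W$ gives the lower bound $c\,(WL\log W)^{-s/n}$.

Next take such a grid in $\{x_n=0\}$, so that $M\simeq h^{1-n}$. Put
\begin{equation}\label{gamma}
 \gamma_\epsilon(x'):=ch^\beta\sum_i\epsilon_i\varphi((x'-x_i')/h),\qquad F_\epsilon(x):=c\min\{0,x_n-\gamma_\epsilon(x')\}.
\end{equation}
The $\gamma_\epsilon$ have $C^\beta$ norm at most $R$. Up to sign, the nonzero pieces of the coefficients of $\omega$ and $\dd\omega$ are $c(x_n-\gamma_\epsilon)$, the constant $c$, and $c\,\partial_l\gamma_\epsilon$ for $k<l<n$. The last of these are absent if $k=n-1$. Under the hypothesis of (b) the forms therefore lie in $\cF^k$ for small $c$. With $U=(-\frac h4,\frac h4)^{n-1}\times(0,ch^\beta)$ we have $\partial_nF_\epsilon=c\epsilon_i$ on $x_i+U$ and $M|U|\simeq h^\beta$. Lemma~\ref{lem:VC} gives the lower bound $c\,(WL\log W)^{-\beta/(2(n-1))}$. The larger of the two bounds is the assertion.
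\end{proof}

\subsection{Smooth jumps across rough interfaces}

When the field is much smoother than its interface, the jump condition restricts the interface. In $H(\dv)$ the jump is tangential, so the interface consists of streamlines of the jump and is determined by a cross section. This is the situation in linear transport, when a smooth velocity carries inflow data that jump across a set of limited regularity.

\begin{thm}[the form degree determines the rate]\label{thm:gain}
Let $2\le k\le n-1$ and $\beta>1$. Let $D\subset\R^n$ be a domain with boundary $\Gamma$ of class $C^\beta$. Let $\omega_0$ and $v$ be $C^\infty$ $k$-forms, with $v$ nowhere zero on $\Gamma$. Suppose that $\omega=\omega_0+\chi_Dv$ lies in $H\Lambda^k$ on a neighborhood of $\overline\Omega$. Then for every $\alpha<\beta/(2(k-1))$ there is $C$ such that
\[
 E_{W,L}(\omega)\le CW^{-\alpha}\qquad(W\ge C,\ L\ge C\log^2W).
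\]
For the closed forms $\omega_\gamma=\chi_{\{x_k<\gamma(x_1,\dots,x_{k-1})\}}\,dx_1\wedge\dots\wedge dx_k$ with $\|\gamma\|_{C^\beta}\le1$ the constant is uniform, and
\[
 \sup_\gamma E^{\rm reg}_{W,L}(\omega_\gamma)\ge c\,(WL\log W)^{-\beta/(2(k-1))}.
\]
\end{thm}

\begin{proof}
\emph{Reduction to a cross section.} Since $\dd\omega$ has no singular part, $\dd\omega=\dd\omega_0+\chi_D\dd v$, and $\nu\wedge v=0$ on $\Gamma$ near $\overline\Omega$, where $\nu$ is the conormal. Let $x^*\in\Gamma\cap\overline\Omega$. After a permutation of coordinates, the coefficient $v_{1\dots k}$ is nonzero near $x^*$. For $i>k$ define a smooth vector field $X_i$ near $x^*$ by
\[
 \xi(X_i)\,v_{1\dots k}\,\mathrm{vol}=\pm\,\xi\wedge v\wedge\bigwedge_{l>k,\ l\ne i}dx_l\qquad\text{for all covectors }\xi.
\]
With the appropriate sign, $dx_l(X_i)=\delta_{il}$ for $l>k$. Taking $\xi=\nu$ shows that $X_i$ is tangent to $\Gamma$. Peano's theorem in a $C^1$ chart of $\Gamma$ gives integral curves within $\Gamma$. By uniqueness in $\R^n$, the flow of $X_i$ preserves $\Gamma$ and each of its sides. The map
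\[
 \Psi(y,t):=\exp(t_nX_n)\circ\dots\circ\exp(t_{k+1}X_{k+1})\bigl(x^*+(y,0)\bigr),\qquad y\in\R^k,
\]
has an invertible differential at $0$. Let $\Phi$ be the $y$-component of its local inverse. Then $\Phi$ is a $C^\infty$ submersion, and near $x^*$
\begin{equation}\label{slice}
 \chi_D=\chi_{D_0}\circ\Phi,\qquad D_0:=\{y\in\R^k:\ x^*+(y,0)\in D\}.
\end{equation}
The covector $\nu(x^*)$ annihilates all $X_i$, so it does not vanish on $\R^k\times\{0\}$. By the implicit function theorem, $D_0$ agrees near $0$ with the region on one side of a $C^\beta$ graph over $\R^{k-1}$.

\emph{Approximation.} Cover $\overline\Omega$ by finitely many nonoverlapping cubes on each of which $\chi_D$ is constant or has the form \eqref{slice}. Fix $\kappa>0$ and put $\delta:=N^{-\beta/(k-1)}$. Piecewise Taylor approximation of the graph replaces $D_0$ by a disjoint union $\widetilde D_0$ of $O(N)$ columns, each bounded by one polynomial graph. The two sets agree at distance more than $C\delta$ from $\partial D_0$.

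On $O(N^\kappa)$ subcubes, Taylor polynomials of a sufficiently high fixed degree approximate $\Phi$, $\omega_0$, $\dd\omega_0$, $v$ and $\dd v$ uniformly within $C\delta$. Denote the approximation of $\Phi$ by $\widetilde\Phi$. Then $\chi_{\widetilde D_0}\circ\widetilde\Phi=\chi_D$ except where $\dist(\Phi,\partial D_0)\le C\delta$. This set has measure $O(\delta)$, because $\Phi$ is a submersion. Each pair of a subcube and a column contributes a bounded number of members of a fixed $\cD_p$. Hence, for $B\ge C$,
\[
 \sigma_{CN^{1+\kappa},B}(\omega)+\sigma_{CN^{1+\kappa},B}(\dd\omega)\le CN^{-\beta/(2(k-1))}.
\]
Theorem~\ref{thm:main}, with $B\simeq\delta^{-1}$ and $\kappa$ small, gives the upper bound. For $\omega_\gamma$ we may take $\Phi(x)=(x_1,\dots,x_k)$, so the constant is uniform.

\emph{Lower bound.} Use the functions $\gamma_\epsilon$ of \eqref{gamma} in $k-1$ variables and $U=(-\frac h4,\frac h4)^{k-1}\times(0,ch^\beta)\times(-r,r)^{n-k}$, with a fixed small $r$. Then $M\simeq h^{1-k}$ and $M|U|\simeq h^\beta$. Apply Lemma~\ref{lem:VC} and the second bound of Proposition~\ref{prop:lower}.
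\end{proof}

For $k=1$ the same reduction shows that $\Gamma$ is locally a level set of the scalar submersion $\Phi$. It is then of class $C^\infty$, and Theorem~\ref{thm:rates}(a) gives every algebraic rate.

\subsection{Piecewise analytic fields}

\begin{cor}[exponential rates]\label{cor:exp}
Let $\omega\in H\Lambda^k(\Omega)$. If the coefficients of $\omega$ and $\dd\omega$ are restrictions of bounded subanalytic functions, then $E_{W,W}(\omega)\le C\exp(-cW^{1/(2n+1)})$. If they are finite sums of terms $f(x)|x-x_i|^\mu$, with $f$ bounded and subanalytic and $\mu>-n/2$, then $E_{W,W}(\omega)\le C\exp(-cW^{1/(2n+2)})$.
\end{cor}

\begin{proof}
In the first case the normalized coefficients form a dictionary. Both $L^2$ errors vanish for a fixed $N$, and we let $B\to\infty$ in Theorem~\ref{thm:main}. In the second case the functions
\[
 c\,f(x)\,(|x-x_i|/r)^\mu\,\chi_{\{r\le|x-x_i|<2r\}},\qquad r>0,
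\]
form a dictionary, because $t^\mu$ is analytic on $[1,2]$. With $O(N)$ dyadic annuli and $B=2^{CN}$, the $L^2$ error of a term is $O(2^{-(\mu+n/2)N})$. Then $\lambda\simeq N$ and $W\simeq N^{2n+2}$.
\end{proof}

\subsection{Two and three dimensions}

For $n=2$ and $\beta\ge s$, Theorem~\ref{thm:rates} gives the order $s/2$ in $H(\dv)$ and $H(\curl)$, the same as without interfaces. For $n=3$ and $\beta=s+1$ the sharp order in both spaces is $s/3$ if $s\le3$ and $(s+1)/4$ if $s\ge3$. For a smooth nonvanishing jump in $H(\dv)$ with $n=3$, Theorem~\ref{thm:gain} replaces the scalar order $\beta/4$ by $\beta/2$.

The flux of the Kellogg checkerboard problem is a power of the distance to the cross point times a piecewise trigonometric function of the angle. Corollary~\ref{cor:exp} gives the error $C\exp(-cW^{1/6})$ for it. This exponent is slightly smaller than the exponent $1/5$ obtained in \cite{MOPS} for corner singularities in $H^1$, but the corollary allows curved interfaces and cusps in any dimension.

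\section{The FOSLS-deRhaNN method}\label{sec:fosls}

Let $X$ be a finite product of spaces $H\Lambda^{k_j}(\Omega)$. Let $\mathcal L:X\to Y$ be linear with $c_0\|x\|_X^2\le\|\mathcal Lx\|_Y^2\le C_0\|x\|_X^2$, and suppose that $\mathcal Lx^*=F$. Second-order elliptic equations with the Dirichlet condition imposed in $H^{1/2}(\partial\Omega)$ have this form \cite[Section~7.3]{Z}. Let $x_m$ minimize $\|\mathcal Lx-F\|_Y^2$ up to $\eps_m^2$ over a product of the classes of Section~\ref{sec:classes}.

\begin{cor}[FOSLS error]
For $W$ and $L$ as in Theorem~\ref{thm:main},
\[
 \|x^*-x_m\|_X\le(C_0/c_0)^{1/2}\sum_j\delta_{N,B}(x_j^*)+c_0^{-1/2}\eps_m.
\]
In particular, the upper bounds of Section~\ref{sec:rates} hold for $x_m$, up to the last term, when the components of $x^*$ satisfy their hypotheses.
\end{cor}

\begin{proof}
As in \cite[Proposition~6.3]{Z}, $c_0\|x^*-x_m\|_X^2\le C_0\|x^*-x\|_X^2+\eps_m^2$ for every trial element $x$. Apply \eqref{main} to each component.
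\end{proof}

\section{Concluding remarks}

For ReLU networks, approximation in $H\Lambda^k(\Omega)$ costs at most a logarithmic factor more than separate discontinuous approximation of the field and its exterior derivative. This yields sharp convergence orders for unknown interfaces without interface modules or regularity assumptions on the potentials.

The upper and lower bounds match for polylogarithmic depth. For much deeper networks the lower bounds leave room for the faster rates known for smooth functions \cite{YYX}. We have not determined the optimal order for a smooth jump that vanishes on part of a rough interface. The results concern best approximation; they do not cover training, quadrature, or boundary conditions built into the trial class.

\begin{thebibliography}{99}
\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, \emph{J. Mach. Learn. Res.} 20 (2019).
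\bibitem{BN} G. Binyamini, D. Novikov, Complex cellular structures, \emph{Ann. of Math.} 190 (2019).
\bibitem{CWBB} V. Chandrasekaran, M. B. Wakin, D. Baron, R. G. Baraniuk, Representation and compression of multidimensional piecewise functions using surflets, \emph{IEEE Trans. Inform. Theory} 55 (2009).
\bibitem{CM} R. Cluckers, D. J. Miller, Stability under integration of sums of products of real globally subanalytic functions and their logarithms, \emph{Duke Math. J.} 156 (2011); arXiv:0911.4373.
\bibitem{CoM} M. Costabel, A. McIntosh, On Bogovski\u\i\ and regularized Poincar\'e integral operators for de Rham complexes on Lipschitz domains, \emph{Math. Z.} 265 (2010).
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{DM} L. van den Dries, C. Miller, On the real exponential field with restricted analytic functions, \emph{Israel J. Math.} 85 (1994).
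\bibitem{EGSV} A. Ern, T. Gudi, I. Smears, M. Vohral\'{\i}k, Equivalence of local- and global-best approximations, a simple stable local commuting projector, and optimal $hp$ approximation estimates in $H(\dv)$, \emph{IMA J. Numer. Anal.} 42 (2022).
\bibitem{Hay} W. K. Hayman, \emph{Multivalent Functions}, 2nd ed., Cambridge University Press, 1994.
\bibitem{HLT} J. He, X. Liu, Z. Tian, Divergence-free linearized neural networks: integral representation and optimal approximation rates, arXiv:2603.28638.
\bibitem{HWX} K. Hu, J. Wang, J. Xu, ReLU$^k$ neural de Rham complexes, arXiv:2607.22478.
\bibitem{IF} M. Imaizumi, K. Fukumizu, Deep neural networks learn non-smooth functions effectively, \emph{AISTATS}, 2019.
\bibitem{KP} C. Kinn, P. Petersen, Fast approximation and learning of binary classification tasks in o-minimal structures using ReLU neural networks, arXiv:2607.01266.
\bibitem{LODSZ} M. Longo, J. A. A. Opschoor, N. Disch, Ch. Schwab, J. Zech, De Rham compatible deep neural network FEM, \emph{Neural Networks} 165 (2023).
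\bibitem{MOPS} C. Marcati, J. A. A. Opschoor, P. C. Petersen, Ch. Schwab, Exponential ReLU neural network approximation rates for point and edge singularities, \emph{Found. Comput. Math.} 23 (2023); numbering as in arXiv:2010.12217.
\bibitem{OPS} J. A. A. Opschoor, P. C. Petersen, Ch. Schwab, First order system least squares neural networks, preprint, 2024.
\bibitem{PV} P. Petersen, F. Voigtlaender, Optimal approximation of piecewise smooth functions using deep ReLU neural networks, \emph{Neural Networks} 108 (2018).
\bibitem{RY} N. Roytwarf, Y. Yomdin, Bernstein classes, \emph{Ann. Inst. Fourier} 47 (1997).
\bibitem{Sie} J. W. Siegel, Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces, \emph{J. Mach. Learn. Res.} 24 (2023).
\bibitem{Tel} M. Telgarsky, Neural networks and rational functions, \emph{ICML}, 2017.
\bibitem{YYX} Y. Yang, H. Yang, Y. Xiang, Nearly optimal VC-dimension and pseudo-dimension bounds for deep neural network derivatives, \emph{NeurIPS}, 2023.
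\bibitem{Y17} D. Yarotsky, Error bounds for approximations with deep ReLU networks, \emph{Neural Networks} 94 (2017).
\bibitem{Y18} D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, \emph{COLT}, 2018.
\bibitem{Yom} Y. Yomdin, Smooth parametrizations in dynamics, analysis, diophantine and computational geometry, arXiv:1406.1719.
\bibitem{Z} S. Zhang, FOSLS-deRhaNN: native de Rham neural classes for $H(\dv)$ and $H(\curl)$ with applications to first-order system least-squares neural network methods for partial differential equations, arXiv:2610.08016.
\end{thebibliography}

\end{document}
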